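# Polynomial-Time Worst-Case Decoding at the Per-Sensor Measurement Limit for Gaussian Multiple Sensor Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $S$ sensors that take $M$ measurements each, through independent Gaussian matrices, of $N$-dimensional signals sharing a support set of size at most $K$. The signals and the bounded noise may be chosen after the matrices. Fix $0<\varepsilon<1/2$, let $K$ be large, and suppose that $(1+\varepsilon)K\le M\le\min(4K,N)$ and $S\ge(K\log N)^{C(\varepsilon)}$. We give a randomized polynomial-time list decoder. With high probability over the matrices, for all signals and noise, its list contains an estimate whose error is at most a constant times the noise bound at all but an $\varepsilon$ fraction of the sensors. A single estimate suffices when $M\ge(2+\varepsilon)K$. Without noise, signals with identical support sets are recovered exactly from $M=2K$, which is optimal. In comparison, mixed-norm minimization fails below $4K$ when $N\gg K$. The decoder uses statistics of high constant degree in the sensing matrices. We also prove that $M/K=(1+1/n)^2$ is the exact threshold below which signals can hide their support set from the means of all normalized statistics of degree less than $4n$.**

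Keywords–Multiple Sensor System, Compressive Sensing, Per-Sensor Measurements, Uniform Recovery, List Decoding

## I. INTRODUCTION

In a multiple sensor system (MSS), the sensors observe sparse signals with a shared support set. Each sensor compresses its signal with its own random matrix, and a central unit decodes the signals jointly. The communication cost is set by the number $M$ of per-sensor measurements (PSM).

Park, Jang and Lee [1] showed that, as sensors are added, the PSM of a noisy Gaussian MSS can be lowered to one more than the sparsity $K$. Their decoder examines every possible support set, and their signals are fixed before the matrices are drawn. A deployed system, however, keeps its matrices. One would like these matrices to work for every signal, with a decoder that avoids exhaustive search.

For such a uniform guarantee there are two limits. A unique answer requires $M\ge2K$, while a list of answers may be possible as soon as $M>K$. The standard efficient decoders reach neither limit. We show that below $M=4K$, with $N\gg K$, there are signals that defeat mixed-norm minimization. There are also signals whose support set is invisible to the correlations used by greedy decoders.

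We show that both limits can be reached in polynomial time, up to a factor $1+\varepsilon$, once there are $(K\log N)^{C(\varepsilon)}$ sensors. No structure is added to the Gaussian matrices. The reason is that *a constant number of support indices determines, approximately, how the signal energy is distributed over the whole support set*, however the signals were chosen. The decoder can afford to try all choices of these few indices. The exponent $C(\varepsilon)$ is large, and we do not claim that the decoder is practical.

Section II gives the model. Section III defines the decoder and analyzes it on an event that involves only the matrices. Section IV contains the two theorems and compares them with earlier work. Section V concludes.

## II. SYSTEM MODEL

Sensor $s\in[S]=\{1,\dots,S\}$ observes $x_s=(x_s(1),\dots,x_s(N))$, with $x_s(j)\in\mathbb R^B$. The MSS of [1] has $B=1$. We allow any $B$ because the same proof then covers the block-sparse model of [5], which has $S=1$. The central unit receives

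$$r_s=\sum_{j=1}^NF_{s,j}\,x_s(j)+n_s,\qquad\|n_s\|\le\nu_s.\tag{1}$$

Each $F_{s,j}$ is a $D\times B$ matrix, where $D=MB$, and all entries are independent $\mathcal N(0,1/D)$. The decoder knows $K$, the matrices and the bounds $\nu_s\ge0$. For $B=1$, (1) is the model of [1] divided by $\sqrt M$. Its Gaussian noise of variance $\sigma^2$ satisfies (1) with $\nu_s=2\sigma$, except with probability $Se^{-M/2}$.

An *explanation* of the received data consists of a set $I$ with $1\le|I|\le K$ and signals $x_s$ that vanish outside $I$ and satisfy (1). We fix $0<\varepsilon<1/2$ and assume

$$K\ge C,\qquad(1+\varepsilon)K\le M\le\min(4K,N),\qquad SB\ge(K\log N)^C,\tag{2}$$

where $C$ is sufficiently large in terms of $\varepsilon$. Running time counts real arithmetic operations, comparisons and random draws.

The matrix $F_{s,U}$ collects the blocks indexed by $U$, and $Q_{s,U}$ projects onto the orthogonal complement of its range. We put $P_{s,j}=F_{s,j}F_{s,j}^{\mathrm T}$. The average over the sensors is $\langle Z_s\rangle=S^{-1}\sum_sZ_s$. Matrix norms are operator norms. For $g\in\mathbb R^N$, let

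$$\|g\|_{(K)}=\max_{|J|\le K}\sum_{j\in J}|g(j)|\le\min\left(\|g\|_1,\ \sqrt K\|g\|_2,\ K\|g\|_\infty\right).$$

We use the following standard facts [10]. For a $k\times l$ standard Gaussian matrix with $k\ge l$, the largest singular value has mean at most $\sqrt k+\sqrt l$, and the smallest has mean at least $\sqrt k-\sqrt l$. Each has variance at most one and deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$.

## III. PROBING DECODER AND EVENTS

Set

$$a=(\varepsilon/32)^2,\qquad\theta=10^{-5}a^2\varepsilon^3,\qquad m=\lfloor\theta K\rfloor,\qquad\gamma=\varepsilon a^2\theta^2/16.$$

Three more constants, $\xi\in(0,\theta]$ and integers $d$ and $L$, depend only on $\varepsilon$. They are fixed in Proposition 1.

**Definition 1:** For a word $t=(t_1,\dots,t_p)\in[N]^p$ and $0\le h\le p\le2d$, let

$$W_s(t,h,j)=P_{s,t_1}\cdots P_{s,t_h}\left(P_{s,j}-\tfrac1M\mathrm{Id}\right)P_{s,t_{h+1}}\cdots P_{s,t_p}$$

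if $j$ is not a letter of $t$, and let $W_s(t,h,j)=0$ otherwise. Given $u_1,\dots,u_S\in\mathbb R^D$, the *probe* $v_{t,h}\in\mathbb R^N$ is

$$v_{t,h}(j)=\left\langle u_s^{\mathrm T}W_s(t,h,j)\,u_s\right\rangle.$$

The *library* consists of all linear combinations of at most $L$ probes whose coefficients are multiples of $1/M$ of magnitude at most $M^{2d+1}$. It has $N^{O_\varepsilon(1)}$ members.

**Definition 2:** The *probing decoder* explores a tree of index sets, starting from $T=\emptyset$. At a node $T$ it proceeds as follows.

1. If $|T|>(1+\varepsilon/2)K$, it discards $T$.
2. Sensor $s$ is *active* if $\|Q_{s,T}r_s\|>\nu_s/\xi$. If fewer than $\varepsilon S/2$ sensors are active, then $T$ is *terminal*. It is added to the output list and has no children.
3. Otherwise, let $u_s=Q_{s,T}r_s/\|Q_{s,T}r_s\|$ for active sensors and $u_s=0$ for the others. The node has two kinds of children.
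   - *Batch moves.* For each library member, add to $T$ the $m$ indices outside $T$ where that member is largest.
   - *One single move.* Let $b(j)=\langle\|F_{s,j}^{\mathrm T}u_s\|^2\rangle$. Among the $m$ indices outside $T$ where $b$ is largest, draw one with probability proportional to $b(j)$ and add it to $T$.

Ties are broken in a fixed way. The decoder performs $2N$ independent explorations and merges their lists.

We now describe the event on which the decoder works. A set $U$ is *admissible* if $1\le|U|\le M-\varepsilon K/2$. Sensor $s$ is *$U$-regular* if the eigenvalues of $F_{s,U}^{\mathrm T}F_{s,U}$ lie in $[a,9]$. It is *$(U,J)$-good* if also $\|F_{s,J}\|\le3$.

Let $w(t)=M^{-k}$ when $t$ has exactly $k$ distinct letters. For admissible $U$, the sum $\sum_{t\in U^p}w(t)$ is at most the number of partitions of $[p]$. For $|V|\le M^{p+2}$, a *test array* is a function $c:U^p\times V\to\mathbb R$ with

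$$\max_t\sum_jc(t,j)^2\le M,\qquad\max_j\sum_tw(t)c(t,j)^2\le1,\qquad\max_{t,j}|c(t,j)|\le M^{1/4}.\tag{3}$$

For a given $h$, put $Y_s(c)=\sum_{t,j}c(t,j)W_s(t,h,j)$.

**Definition 3:** The event $\mathrm E$ occurs if the following three statements hold.

(A) For all admissible $U$ and all $J$ with $|J|\le K$,
$$\left\langle\mathbf 1\{s\text{ is not }(U,J)\text{-good}\}\,(1+\|F_{s,U}\|+\|F_{s,J}\|)^{4d+2}\right\rangle\le K^{-2}.$$

(B) For all disjoint $H,J,T$ with $|H|,|J|\le m$ and $|T|\le M$,
$$\left\langle\|F_{s,J}^{\mathrm T}Q_{s,T}F_{s,H}\|^2\right\rangle\le26\theta.$$

(C) For all $0\le h\le p\le2d$ and all test arrays, $\langle\|Y_s(c)\|\rangle\le C_1$, where $C_1$ depends only on $d$.

The main estimate is Lemma 1. It must be free of logarithmic factors, because these would enter the exponent of the running time.

**Lemma 1:** For every test array, $\mathbb E\|Y_s(c)\|$ is bounded by a constant depending only on $p$.

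*Proof:* We use [7, Theorem 2.5]. Let
$$Y=\sum g^{(1)}_{e_1}\cdots g^{(q)}_{e_q}A_{e_1,\dots,e_q},$$
where the $g^{(i)}$ are independent standard Gaussian vectors of length $D'$ and the coefficients are $D\times D$ matrices. View the coefficients as a tensor with $q$ Gaussian slots and two matrix slots. A *flattening* is the matrix obtained by assigning each slot to the row side or the column side. Then

$$\mathbb E\|Y\|\le C_q\left(\sigma_*+\log^{(q+2)/2}(D+D')\,v_*\right).\tag{4}$$

Here $\sigma_*$ is the largest norm of a flattening with the matrix slots on opposite sides. The quantity $v_*$ is the largest norm of a flattening with both matrix slots on the column side and a nonempty row side.

*Step 1: expansion.* Set $c(t,j)=0$ when $j$ is a letter of $t$. This preserves (3). Drop $s$ and let $G=\sqrt D\,F$.

An entry of $Y(c)$ is a sum over labelings of a path with $2p+2$ edges, multiplied by $D^{-(p+1)}$. The vertices carry, alternately, a row index of $G$ and a column index of $G$, and each edge contributes the corresponding entry of $G$. The two *ends* carry the indices of the matrix entry. One column vertex, the *$j$-vertex*, has labels in $V\times[B]$. The other column vertices have labels in $U\times[B]$. Thus every vertex except the $j$-vertex has at most $D$ labels.

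Wick's formula [8] writes a product of entries of $G$ as a sum over partial pairings of the factors. Paired factors must have equal indices, and the unpaired factors form a Wick product. The two edges at the $j$-vertex are never paired: subtracting $\mathrm{Id}/M$ removes their pairing with each other, and $j$ is not a letter of $t$.

The number of pairings depends only on $p$, so fix one with $k$ pairs. Identify the endpoints of paired edges, and merge each pair into one *dead* edge. This gives a connected bipartite multigraph $\Gamma$ with $k$ dead edges and $q=2p+2-2k\ge2$ *live* edges. If $G=q^{-1/2}\sum_iG^{(i)}$ with independent copies $G^{(i)}$, then [8]

$$:\!G_{e_1}\cdots G_{e_q}\!:\ =q^{q/2}\,\mathbb E\left[G^{(1)}_{e_1}\cdots G^{(q)}_{e_q}\,\middle|\,G\right].$$

By Jensen's inequality, we may therefore give each live edge its own copy of $G$ and apply (4). The slots are the live edges and the two ends, and $D'\le2D^{p+3}$.

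*Step 2: the norm of a flattening.* Call a vertex of $\Gamma$ *hidden* if it meets no slot, and *shared* if it meets slots on both sides. Let $n_v,n_h,n_s$ count all, hidden and shared vertices. The $j$-vertex is not hidden.

The flattening is block diagonal, with one block for each labeling of the shared vertices. Each entry is a sum over at most $D^{n_h}$ labelings of the hidden vertices. We bound each block by its Frobenius norm and apply the Cauchy–Schwarz inequality. The squared norm is then at most

$$D^{n_h-2p-2}\max_{\text{shared labels}}\ \sum_{\text{other labels}}c(t,j)^2.$$

There are three cases for the last sum.

- If the $j$-vertex is not shared, summing over its label first gives at most $MB=D$ by (3). The sum is at most $D^{n_v-n_s}$.
- Suppose that the $j$-vertex is the only shared vertex and that $\Gamma$ has $l$ other column vertices. The words that occur have $w(t)\ge M^{-l}$, so their values $c(t,j)^2$ sum to at most $M^l$. The sum is again at most $D^{n_v-n_s}$.
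- Otherwise $n_s\ge2$, and the last condition in (3) gives the bound $D^{1/2}D^{n_v-n_s}$.

Let $\chi$ be the cycle rank of $\Gamma$, so that $n_v=2p+3-k-\chi$. Let $n_c\ge1$ be the number of components of the graph formed by the nonhidden vertices and the live edges. Contracting these components leaves a connected graph with $n_h+n_c$ vertices and $k$ edges, so $n_h\le k+1-n_c$. The squared norm is therefore at most

$$D^{\,2-\chi-n_c-n_s+\frac12\mathbf 1\{n_s\ge2\}}.\tag{5}$$

If $n_s\ge2$, this is at most $D^{-1/2}$. It remains to consider $n_s\le1$.

*Step 3: parity.* Each dead edge replaces two edges of the path. Hence the live degree of a vertex has the same parity as the number of ends it contains. In particular, the two ends coincide or are joined by a live path.

If the ends are on opposite sides, it follows that $n_s\ge1$. Then (5) gives $\sigma_*\le1$.

Now put both ends on the column side, and consider the nonempty set of edges on the row side. Every nonshared vertex has even degree in this set. Since $n_s\le1$, all vertices do. The set therefore contains a cycle, and $\chi\ge1$. If $n_s=0$, this cycle lies in a different component from the ends, so $n_c\ge2$. Thus (5) is at most $D^{-1}$ for both $n_s=0$ and $n_s=1$. We conclude that $v_*\le D^{-1/4}$, and (4) proves the lemma. ∎

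**Lemma 2:** Under (2), with $C$ large in terms of $\varepsilon$ and $d$, we have $\Pr\{\mathrm E\}\ge1-N^{-K}$.

*Proof:* We first bound the expectations.

For (A), admissibility gives $1-\sqrt{|U|/M}\ge\varepsilon/16$. Majorize the indicator by a $[0,1]$-valued, $O(1/\varepsilon)$-Lipschitz function that vanishes when $\sigma_{\min}(F_{s,U})\ge\varepsilon/24$ and both norms are at most $5/2$. The resulting summand has expectation $O_d(e^{-c_\varepsilon D})\le K^{-2}/2$.

For (B), condition on $Q_{s,T}F_{s,H}$, which has rank at most $mB$. The expectation is at most $(5mB/D)\,\mathbb E\|F_{s,H}\|^2\le25\theta$. This also holds conditionally on all the $F_{s,T}$, and we treat (B) under that conditioning.

For (C), the test arrays on $U^p\times V$ form the unit ball of a norm, and $\langle\|Y_s(c)\|\rangle$ is a seminorm in $c$. At the cost of a factor of two, it suffices to treat a $1/2$-net of size $5^{|U|^p|V|}$. Lemma 1 bounds the expectations.

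For some $\ell=\ell(\varepsilon,d)$, we must now control at most $\exp(K^\ell\log N)$ averages $\langle Z_s\rangle$. Each $Z_s$ is a locally Lipschitz function of a matrix $F_s'$ formed by at most $K^\ell$ blocks of sensor $s$. Its gradient has Euclidean norm at most $K^\ell(1+\|F_s'\|)^\ell$.

For functions of standard Gaussian variables and $r\ge2$, we have [9]
$$\|f-\mathbb Ef\|_{L^r}\le O(\sqrt r)\,\big\||\nabla f|\big\|_{L^r}.$$
In standard Gaussian coordinates, the squared gradient of $\langle Z_s\rangle$ is $\langle|\nabla Z_s|^2\rangle/(SD)$. The singular value bounds then give

$$\big\|\langle Z_s\rangle-\mathbb E\langle Z_s\rangle\big\|_{L^r}\le(Kr)^{\ell'}/\sqrt{SB}$$

for some $\ell'=\ell'(\varepsilon,d)$. Take $r=(K^\ell+K)\log N$. By Markov's inequality and (2), a deviation above $K^{-2}/2$ has probability at most $e^{-r}$. The union bound finishes the proof. ∎

For the rest of this section, assume that $\mathrm E$ occurs. The vectors $u_s$ may then depend on the matrices in any way. Lemma 3 replaces a sum of $|U|^p$ probes by a combination of a few of them.

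**Lemma 3:** Let $U$ be admissible, $\|u_s\|\le1$, $0\le h\le p\le2d$ and $L'\ge1$. Some combination $\tilde v$ of $L'$ probes $v_{t,h}$, with $t\in U^p$ and coefficients of magnitude $O_d(M^p)$, satisfies

$$\Big\|\tilde v-\sum_{t\in U^p}v_{t,h}\Big\|_{(K)}=O_d\left(L'^{-1/2}+M^{-1/4}\right).$$

Moreover, $\sum_{t\in U^p}\|v_{t,h}\|_{(K)}=O_d(1)$.

*Proof:* Write $v_t=v_{t,h}$. Let $V_t$ index the $\min(M^2,N)$ entries of $v_t$ of largest magnitude, and let $V=\bigcup_tV_t$. By (C), every test array satisfies $\sum_{t,j}c(t,j)v_t(j)\le C_1$.

The dual of a maximum of norms is the infimal convolution of their duals. We can therefore write $v_t=v_t^{(1)}+v_t^{(2)}+v_t^{(3)}+v_t^{(4)}$, where $v_t^{(4)}$ is the part outside $V$ and

$$\sqrt M\sum_t\|v^{(1)}_t\|_2+\sum_j\Big(\sum_t\frac{v^{(2)}_t(j)^2}{w(t)}\Big)^{1/2}+M^{1/4}\sum_t\|v^{(3)}_t\|_1\le C_1.\tag{6}$$

For large $M$, the array $M^{-1/2}\operatorname{sign}(v_t(j))\mathbf 1\{j\in V_t\}$ satisfies (3). Hence $\sum_t\sum_{j\in V_t}|v_t(j)|\le C_1\sqrt M$. Also $\|v_t^{(4)}\|_\infty\le M^{-2}\sum_{j\in V_t}|v_t(j)|$. Together with (6), this gives

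$$\sum_t\|v_t^{(3)}+v_t^{(4)}\|_{(K)}\le2C_1M^{-1/4}.\tag{7}$$

The last assertion of the lemma follows from (6), (7) and the Cauchy–Schwarz inequality.

Define a probability distribution on $U^p$ by

$$\rho(t)=\frac{w(t)}{2\sum_{t'}w(t')}+\frac{\|v^{(1)}_t\|_2}{2\sum_{t'}\|v^{(1)}_{t'}\|_2},$$

using the first term twice if $v^{(1)}=0$. Let $\tilde v$ be the average of $L'$ independent copies of $v_t/\rho(t)$ with $t\sim\rho$. Its coefficients are $O_d(M^p)$, and it is unbiased for each of the four parts.

The error in the first part has mean squared $\ell_2$ norm at most
$$\frac1{L'}\sum_t\frac{\|v_t^{(1)}\|_2^2}{\rho(t)}\le\frac{2C_1^2}{L'M}.$$
The error in the second part has mean $\ell_1$ norm at most
$$\sum_j\Big(\frac1{L'}\sum_t\frac{v_t^{(2)}(j)^2}{\rho(t)}\Big)^{1/2}=O_d(L'^{-1/2}).$$
The mean $\|\cdot\|_{(K)}$ error in the other two parts is at most twice the bound (7). Some outcome therefore has the stated accuracy. ∎

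We next show that these sums of probes locate the signal energy. Suppose that

$$U\text{ is admissible},\qquad\|u_s\|\le1,\qquad\|Q_{s,U}u_s\|\le\xi\quad\text{for all }s.\tag{8}$$

For a $U$-regular sensor, write $u_s=F_{s,U}z_s+e_s$ with $e_s=Q_{s,U}u_s$, and extend $z_s$ by zero outside $U$. Then $\|z_s\|^2\le1/a$. Define

$$\phi_s(j)=F_{s,j}^{\mathrm T}Q_{s,U\setminus\{j\}}F_{s,j}\,z_s(j).$$

For the other sensors, set $z_s=0$ and $\phi_s=0$. The *profile* is $\Phi(j)=\langle\|\phi_s(j)\|^2\rangle$. For $j\in U$, the matrix multiplying $z_s(j)$ is a Schur complement of $F_{s,U}^{\mathrm T}F_{s,U}$, so its eigenvalues lie in $[a,9]$. Thus

$$\Phi(j)=0\ \text{ for }j\notin U,\qquad\Phi(j)\ge a^2\langle\|z_s(j)\|^2\rangle,\qquad\sum_j\|\phi_s(j)\|^2\le81/a.\tag{9}$$

Let $\psi(\zeta)=(1-\zeta/9)^d=\sum_h\psi_h\zeta^h$, let $\kappa=1-a/18$, and put

$$g=\sum_{h,h'=0}^d\psi_h\psi_{h'}\sum_{t\in U^{h+h'}}v_{t,h}.\tag{10}$$

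**Lemma 4:** Under (8), $\|g-\Phi\|_{(K)}=O_\varepsilon(\xi+\kappa^d+1/K)$. The implied constant does not depend on $d$ or $\xi$.

*Proof:* Let $A_{s,j}=\sum_{i\in U\setminus\{j\}}P_{s,i}$. Since a probe vanishes at the letters of its word, $g(j)=\langle g_s(j)\rangle$ with

$$g_s(j)=\|F_{s,j}^{\mathrm T}\psi(A_{s,j})u_s\|^2-\tfrac1M\|\psi(A_{s,j})u_s\|^2.\tag{11}$$

Fix $J$ with $|J|\le K$. By (A) and (9), the sensors that are not $(U,J)$-good contribute at most $1/K+81/(aK^2)$ to $\sum_{j\in J}|g(j)-\Phi(j)|$.

Consider a good sensor and drop $s$. The nonzero eigenvalues of $A=F_UF_U^{\mathrm T}$ and of every $A_j$ lie in $[a,9]$. For $j\notin U$ we have $A_j=A$, and
$$\|F_{J\setminus U}^{\mathrm T}\psi(A)u\|\le3(\xi+\kappa^d).$$

For $j\in U$, use the circle $|\zeta-9|=9-a/2$. It has distance at least $a/2$ from $\{0\}\cup[a,9]$, and $|\psi|=\kappa^d$ on it. Since $F_j^{\mathrm T}Q_{U\setminus\{j\}}u=\phi(j)$, we have

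$$F_j^{\mathrm T}\psi(A_j)u-\phi(j)=\frac1{2\pi i}\oint\psi(\zeta)F_j^{\mathrm T}(\zeta-A_j)^{-1}u\,d\zeta.$$

The resolvent identity gives

$$F_j^{\mathrm T}(\zeta-A_j)^{-1}=\left[\mathrm{Id}-F_j^{\mathrm T}(\zeta-A_j)^{-1}F_j\right]F_j^{\mathrm T}(\zeta-A)^{-1}.$$

The bracket has norm at most $1+18/a$, and $\|F_U^{\mathrm T}(\zeta-A)^{-1}u\|\le6/a$. Combining the two cases,

$$\Big(\sum_{j\in J}\|F_j^{\mathrm T}\psi(A_j)u-\phi(j)\|^2\Big)^{1/2}=O_\varepsilon(\xi+\kappa^d).$$

By (9), the first terms of (11) differ from $\|\phi(j)\|^2$ by $O_\varepsilon(\xi+\kappa^d)$ in total over $J$. Finally, $\|\psi(A_j)u\|\le\xi+\kappa^d+3\|z(j)\|$, so the second terms sum to $O_\varepsilon(\xi+\kappa^d+1/K)$. ∎

**Proposition 1:** There are $\xi\in(0,\theta]$, $d$ and $L$, depending only on $\varepsilon$, such that whenever (8) holds, the library contains a member $\hat g$ with $\|\hat g-\Phi\|_{(K)}\le\gamma$.

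*Proof:* Choose $\xi$ and $d$ so that their contribution in Lemma 4 is at most $\gamma/4$. Apply Lemma 3 to each of the $(d+1)^2$ inner sums in (10). Choose $L'$ so that the terms in $L'^{-1/2}$ contribute at most $\gamma/4$, and put $L=(d+1)^2L'$.

The resulting coefficients are $O_d(M^{2d})$. By the last assertion of Lemma 3, rounding them to multiples of $1/M$ costs $O_d(L/M)$. For large $K$, the rounded coefficients are in the allowed range, and all remaining errors total at most $\gamma/2$. ∎

Batch moves work when the remaining energy is spread over many indices. When it is not, the single move works, and this move does not branch.

**Proposition 2:** Suppose that $|I|\le K$, $I\ne\emptyset$ and $\|Q_{s,I}r_s\|\le\nu_s$ for all $s$. Let $T$ be a nonterminal node with $|T\setminus I|\le\varepsilon K/2$. Then at least one of the following holds.

1. Some batch move adds at most $\varepsilon m/8$ indices outside $I$.
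2. The single move adds an index outside $I$ with probability at most $\varepsilon/8$.

*Proof:* The set $U=I\cup T$ and the decoder's vectors $u_s$ satisfy (8). Define

$$H=\{j\in I\setminus T:\langle\|z_s(j)\|^2\rangle\ge\theta/K\},\qquad R=(I\setminus T)\setminus H.$$

Then $\langle\|z_{s,R}\|^2\rangle\le\theta$.

Suppose first that $|H|\ge m$. Let the batch move given by $\hat g$ select $f$ indices outside $I$. Match them with $f$ unselected members of $H$. For a matched pair $j\notin U$ and $i\in H$, we have $\hat g(j)\ge\hat g(i)$. By (9), $\Phi(j)=0$ and $\Phi(i)\ge a^2\theta/K$. Since $2f\le K$, Proposition 1 gives $fa^2\theta/K\le\gamma$. Hence $f\le\varepsilon\theta K/16\le\varepsilon m/8$.

Suppose now that $|H|<m$, and write $b(J)=\sum_{j\in J}b(j)$. For an active $U$-regular sensor, $u_s$ is a unit vector orthogonal to the range of $F_{s,T}$. Therefore

$$1=u_s^{\mathrm T}F_{s,I\setminus T}\,z_{s,I\setminus T}+\|e_s\|^2\le a^{-1/2}\|F_{s,H}^{\mathrm T}u_s\|+3\|z_{s,R}\|+\xi^2.$$

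By (A), these sensors form a fraction at least $\varepsilon/2-K^{-2}\ge\varepsilon/3$ of all sensors. Averaging gives
$$\varepsilon/3\le\sqrt{b(H)/a}+3\sqrt\theta+\xi^2,$$
so $b(H)\ge a\varepsilon^2/36$. The set $J$ of $m$ indices from which the single move draws has $b(J)\ge b(H)$.

Let $J'=J\setminus I$. For a $(U,J')$-good sensor,
$$u_s=Q_{s,T}F_{s,H}z_{s,H}+Q_{s,T}F_{s,R}z_{s,R}+e_s,$$
and so

$$\|F_{s,J'}^{\mathrm T}u_s\|\le a^{-1/2}\|F_{s,J'}^{\mathrm T}Q_{s,T}F_{s,H}\|+9\|z_{s,R}\|+3\xi.$$

By (A) and (B),
$$b(J')\le3(26\theta/a+81\theta+9\xi^2)+K^{-2}\le80\theta/a.$$
Our choice of $\theta$ gives $b(J')/b(J)\le\varepsilon/8$. ∎

## IV. MAIN RESULTS

The first theorem gives the guarantee for the decoder. The second explains why its probes need a high degree. For a set $T$, let $\hat x_s^T$ be the least-squares estimate $F_{s,T}^\dagger r_s$, extended by zero outside $T$.

**Theorem 1:** For every $0<\varepsilon<1/2$ there is a constant $C$ such that, under (2), the matrices have the following property with probability at least $1-N^{-K}$.

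For every input $(r_s,\nu_s)_{s\le S}$, the probing decoder uses at most $(NSB)^C$ operations and lists at most $N^C$ sets, each of size at most $(1+\varepsilon/2)K$. With probability at least $1-2^{-N}$ over its own random choices, for every explanation of the input, some listed set $T$ satisfies

$$\|\hat x_s^T-x_s\|\le C\nu_s\quad\text{for all but at most }\varepsilon S\text{ sensors}.\tag{12}$$

If $M\ge(2+\varepsilon)K$, then every listed set satisfies (12).

*Proof:* By Lemma 2 we may assume $\mathrm E$. Every node has at most $2K$ elements. A path from the root therefore has at most $2K$ moves, and at most $2K/m\le4/\theta$ of them are batch moves. Within one exploration, a node is determined by its depth, the positions of its batch moves and the library members used. There are thus $N^{O_\varepsilon(1)}$ nodes, and each takes polynomial time.

Fix the set $I$ of an explanation. Starting at the root, follow at each node a move supplied by Proposition 2. Stop at the first node $T$ that is terminal or has $|T\setminus I|>\varepsilon K/2$.

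Given the past, the expected number of wrong indices added by a move is at most $\varepsilon/8$ times the number of indices added. Hence, at the stopping node,
$$\mathbb E|T\setminus I|\le(\varepsilon/8)\,\mathbb E|T|\le\varepsilon K/4.$$
With probability at least $1/2$, this node has $|T\setminus I|\le\varepsilon K/2$. It is then terminal and is listed. There are at most $2^N$ sets $I$ and $2N$ explorations, so such a node is listed for every $I$, except with probability $2^{-N}$.

Now let $T$ be any listed set for which $U=I\cup T$ is admissible. This includes the node just found. If $M\ge(2+\varepsilon)K$, it includes every listed set. For an inactive $U$-regular sensor,

$$\sqrt a\,\|\hat x_s^T-x_s\|\le\|Q_{s,T}r_s\|+\|n_s\|\le(1+1/\xi)\nu_s.$$

The other sensors form a fraction at most $\varepsilon/2+K^{-2}\le\varepsilon$. ∎

**Corollary 1:** Assume (2). With the probabilities in Theorem 1, the following hold in polynomial time.

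1. If $\|x_s(i)\|>2C\nu_s$ for all $s$ and all $i\in I$, we obtain a list that contains $I$. If also $M\ge(2+\varepsilon)K$, we obtain $I$ alone.
2. If there is no noise, $M\ge2K$, and every signal has support set exactly $I$, then all signals are recovered exactly.

If $M<2K\le N$, then almost surely no decoder has the second property.

*Proof:* For each listed $T$, form the set of indices $j$ such that $\|\hat x_s^T(j)\|>C\nu_s$ for more than half of the sensors. When (12) holds, this set equals $I$.

Without noise, keep one of these sets that has size at most $K$ and fits every $r_s$ exactly. Almost surely, any $2K$ blocks of each sensing matrix have independent columns. The fitted signals are therefore the true ones.

For the converse, take disjoint sets $I,J$ of size $K$. Almost surely the kernel of $F_{s,I\cup J}$ is nonzero, and the vectors that vanish on a given block form a proper subspace of it. Some kernel vector thus has no zero block. Splitting it gives signals with support sets $I$ and $J$ and equal measurements. ∎

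For $B=1$, the noiseless list can be made very short. By [15], almost surely any $l\ge2$ distinct vectors with the same image under an $M\times N$ Gaussian matrix have more than $(l-1)M$ nonzero entries in total. If we keep only the sets of size at most $K$ that fit the data exactly with no zero coefficient, fewer than $M/(M-K)\le1+1/\varepsilon$ remain.

In [1], [2], the PSM is $K+1$, with an exhaustive decoder. Correlation decoders are efficient and find the support set with even fewer measurements [3], [4]. All of these guarantees are for signals that are independent of the matrices. For uniform recovery with Gaussian matrices, the closest work is [5], [6], on mixed-norm minimization with $S=1$. Its sufficient condition tends to $M>4K(1-K/N)$ for long blocks, and so approaches $2K$ only as $M$ approaches $N$. With $S=1$ and $B\ge(K\log N)^C$, Theorem 1 stably recovers every $K$-block-sparse signal at $M=\lceil(2+\varepsilon)K\rceil$, however small $K/N$ is. Our blocks are, however, much longer than those of [5], [6].

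Efficient decoding from $2K$ noiseless measurements is classical for Vandermonde matrices, as discussed in [5]. Efficient list decoding up to capacity is known for algebraic codes [13] and expander-based codes [14]. Those decoders rely on the design of the code. To our knowledge, Theorem 1 is the first guarantee of this kind for Gaussian matrices at arbitrary compression ratios.

Several ingredients are borrowed. Enumerating a small sample of the unknown solution goes back to [11], and related enumerations are used in [14]. The sampling in Lemma 3 is Maurey's empirical method [12]. The count in Lemma 1 adapts the flattening calculations of [7], and the single move is a randomized form of the greedy step in [3].

The next proposition confirms that $4K$ is an actual barrier for mixed-norm minimization in the MSS.

**Proposition 3:** Let $B=1$, $K\to\infty$, $M/K\to\alpha\in(1,4)$, $N/K\to\infty$ and $S\to\infty$. With probability tending to one, there are signals with a shared support set of size $K$ that do not minimize $\sum_j(\sum_sx_s(j)^2)^{1/2}$ subject to their noiseless measurements.

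*Proof:* Fix $I$. Let $x_s$ be a unit right singular vector of $F_{s,I}$ for its least singular value, with a random sign. These vectors are independent and uniform on the sphere. Their mixed norm is at most $\sqrt{KS}$ and has mean $(1-o(1))\sqrt{KS}$. It is therefore $(1-o(1))\sqrt{KS}$ in probability.

The signals $x'_s=F_{s,I^c}^\dagger F_{s,I}x_s$, placed on $I^c$, give the same measurements. The quantity $(N-K)\|x'_s\|^2/M$ is distributed as $\sigma_{\min}^2(F_{s,I})$ times an independent variable $(N-K)/\chi^2_{N-K-M+1}$. It converges in $L^1$ to $(1-\alpha^{-1/2})^2$, and so does its average over $s$. By the Cauchy–Schwarz inequality, the mixed norm of the $x_s'$ is at most $(\sqrt\alpha-1+o(1))\sqrt{KS}$ in probability. Since $\alpha<4$, this is smaller. ∎

For the second theorem, take $B=1$ and consider one sensor with matrix $F$. A *normalized statistic of degree $\ell$* is a measurable function $f(F,u)$ of the matrix and a unit vector that is a polynomial of degree at most $\ell$ in $F$ and satisfies $\mathbb E\sup_uf(F,u)^2\le1$. A *signal rule* for $I$ chooses, possibly at random, a vector $x$ from $F$, with support set $I$ and $\|Fx\|=1$. Let $u^\circ$ be a uniform unit vector independent of $F$. It carries no information about $I$.

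**Theorem 2:** Fix an integer $n\ge1$. Let $|I|=K\to\infty$ and $M/K\to\alpha>1$. There is $c=c(n,\alpha)>0$ such that the following hold for large $K$.

1. If $\alpha<(1+1/n)^2$, there is a signal rule for which every normalized statistic of degree $4n-1$ satisfies
$$|\mathbb Ef(F,Fx)-\mathbb Ef(F,u^\circ)|\le e^{-cK}.$$
2. If $\alpha>(1+1/n)^2$, there is a normalized statistic of degree $4n-2$, depending on $I$, for which this difference is at least $c$ for every signal rule.

*Proof:* Put $\tau=1/\alpha$ and $A=F_IF_I^{\mathrm T}$. The spectral distribution of $A$ converges to the Marchenko–Pastur law $\mu$ [18]. This law has an atom at zero and a positive density on $(\lambda_-,\lambda_+)$, where $\lambda_\pm=(1\pm\sqrt\tau)^2$. Its monic orthogonal polynomials satisfy
$$\pi_0=1,\qquad\pi_1=\lambda-\tau,\qquad\pi_{k+1}=(\lambda-1-\tau)\pi_k-\tau\pi_{k-1}.$$
With $\lambda=1+\tau+2\sqrt\tau\,y$ and the Chebyshev polynomials $\mathsf U_k$ of the second kind, this gives

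$$\tau^{-n/2}\pi_n=\mathsf U_n(y)+\sqrt\alpha\,\mathsf U_{n-1}(y).$$

The right side has sign $(-1)^k$ at $y=\cos(k\pi/n)$ for $0\le k<n$. At $y=-1$ it equals $(-1)^n(n+1-n\sqrt\alpha)$. Thus, among the zeros $\lambda_1<\dots<\lambda_n$ of $\pi_n$, the last $n-1$ lie in $(\lambda_-,\lambda_+)$. The first lies in this interval in case 1 and below it in case 2. Gaussian quadrature supplies positive weights at these zeros that reproduce the moments of $\mu$ through order $2n-1$.

*Case 2.* Choose $\lambda_*\in(\lambda_1,\lambda_-)$ and let
$$\varphi(\lambda)=(\lambda-\lambda_*)\prod_{k\ge2}(\lambda-\lambda_k)^2.$$
Quadrature gives $\int\varphi\,d\mu<0$, and the mean of $u^{\circ\mathrm T}\varphi(A)u^\circ$ tends to this value. With probability tending to one, all nonzero eigenvalues of $A$ exceed $\lambda_*$. On that event $u^{\mathrm T}\varphi(A)u\ge0$ throughout the range of $F_I$. Since $\mathbb E\|\varphi(A)\|^2$ is bounded, a constant multiple of $u^{\mathrm T}\varphi(A)u$ is the required statistic.

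*Case 1.* Let $\Lambda(\lambda)=(\lambda,\dots,\lambda^{2n-1})$. At the quadrature rule, the map from nodes and weights to the moments of orders $0,\dots,2n-1$ has a nonsingular Jacobian, of confluent Vandermonde form. Hence $\int\Lambda\,d\mu$ is interior to the convex hull of $\Lambda((\lambda_-,\lambda_+))$. It is therefore interior to the hull of finitely many points of this curve.

Concentration of Lipschitz spectral statistics, the bound $\|A\|\le9$ and concentration on the sphere give the following, except with probability $e^{-c'K}$. Each of these finitely many points is approximated by $\Lambda$ at a nonzero eigenvalue of $A$, and the vector $(u^{\circ\mathrm T}A^ku^\circ)_{1\le k<2n}$ approximates $\int\Lambda\,d\mu$. Both approximations hold to any fixed accuracy.

On this event, that vector is a convex combination of the values of $\Lambda$ at the nonzero eigenvalues. Let $(\omega_i)$ be such weights of least Euclidean norm. Off the event, use equal weights. With the corresponding unit eigenvectors $y_i$ and independent random signs, set
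$$u=\sum_i\pm\sqrt{\omega_i}\,y_i,\qquad x_I=F_I^\dagger u,\qquad x_{I^c}=0.$$

The law of $(F_I,u,u^\circ)$ is invariant under $(F_I,u,u^\circ)\mapsto(OF_IO',Ou,Ou^\circ)$ for orthogonal $O$ and $O'$. In particular, $x_I$ is rotation invariant, so almost surely it has no zero entry.

Average $f$ over the columns outside $I$ and over these two orthogonal groups. This changes neither of the two means. By the first fundamental theorem for the orthogonal group [19], the averaged statistic is a polynomial of degree at most $2n-1$ in $A$. By the same theorem for the stabilizer of $u$, it is a polynomial in the quantities $\operatorname{tr}A^k$ and $u^{\mathrm T}A^ku$ with $k<2n$.

On the event above, the averaged statistic therefore takes the same value at $u$ and at $u^\circ$. Both values have second moment at most one. The two means differ by at most $2e^{-c'K/2}$. ∎

The thresholds in Theorem 2 are $4,\ 9/4,\ 16/9,\dots$. Below $4K$, the means of the correlations $b(j)$ can be made uninformative. At $M=2K$ the same holds for all statistics of degree at most seven. At $M=(1+\varepsilon)K$ it holds up to degree $4\lfloor2/\varepsilon\rfloor-1$. The theorem concerns means of statistics and is not a lower bound for all algorithms. Similar uses of orthogonal polynomials and quadrature appear in [16], [17].

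## V. CONCLUSIONS AND FUTURE WORKS

We obtained two results for the Gaussian MSS with worst-case signals. First, with $(K\log N)^{C(\varepsilon)}$ sensors, polynomial-time decoding needs a PSM of only $(1+\varepsilon)K$ for a list and $(2+\varepsilon)K$ for a single estimate, with stable recovery at all but an $\varepsilon$ fraction of the sensors. For noiseless signals with identical support sets, exactly $2K$ is necessary and sufficient. Second, we found the PSM at which statistics of degree less than $4n$ begin to see the support set.

Several questions remain. We do not know whether polylogarithmically many sensors suffice for efficient uniform decoding, or whether the exponent of the running time must grow as $\varepsilon\to0$. The list has polynomial size in the noisy case, and a constant size would be preferable. Finally, the proof averages over independent matrices, so it does not cover the system with one common matrix raised in [1].
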